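# A NOTE ON HOW LATE THE RÉNYI SPECTRUM OF MERGING OPERATORS CAN APPROACH ITS LIMIT

Claude

*Autonomous unpublished manuscript*

Adamčík proved that merging sets of probability functions by a Rényi-type divergence of order $r$ leads, as $r\searrow1$, into the set obtained by Kullback–Leibler merging. We determine how small $r-1$ must be when the sets are polytopes of positive probability functions, given by sparsely encoded rational data of size $s$. The error is always at most $2^{2^{O(s)}}(r-1)$. Conversely, with two experts and a growing number of outcomes, an event can be nearly impossible for all orders $1+2^{-2^{\Omega(s)}}\le r\le2$ and nearly certain in the limit, although all the merged sets are singletons. The construction also shows that approximating a Kullback–Leibler merged probability, within any fixed error below $1/2$, is at least as hard as PosSLP, the sign problem for arithmetic circuits.

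Keywords: probabilistic merging, Kullback–Leibler divergence, Rényi entropy, rate of convergence, PosSLP

Classification: 52A99, 90C31, 68Q17

## 1. INTRODUCTION

Probabilistic merging seeks a common representation of the opinions of several experts who may contradict one another. Two standard merging operators minimise the squared Euclidean distance and the Kullback–Leibler divergence, and the second has been applied to meta-analysis [2]. Following a suggestion of Wilmers, Adamčík [3] connected them by a limit theorem. In this paper we ask how far that theorem can be made quantitative.

Let $\mathbb D^J$ be the set of vectors in $\mathbb R^J$ with positive coordinates summing to one. For an event $B\subseteq\{1,\dots,J\}$ we write $\mathbf v(B)=\sum_{j\in B}v_j$. Put

$$D_r(\mathbf w\|\mathbf v)=\sum_{j=1}^J\big[w_j^r-v_j^r-r(w_j-v_j)v_j^{r-1}\big],\qquad 1<r\le2,$$

and $D_1(\mathbf w\|\mathbf v)=\mathrm{KL}(\mathbf w\|\mathbf v)=\sum_jw_j\log(w_j/v_j)$, with the natural logarithm. Thus $D_2$ is the squared Euclidean distance.

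The experts supply nonempty compact convex sets $W_1,\dots,W_n\subseteq\mathbb D^J$, and they have positive weights $\lambda_1,\dots,\lambda_n$ summing to one. The merged set $\Theta_r$ consists of those $\mathbf v$ that occur in a joint minimiser of

$$\sum_{i=1}^n\lambda_iD_r(\mathbf w^{(i)}\|\mathbf v),\qquad \mathbf w^{(i)}\in W_i,\quad \mathbf v\in\mathbb D^J.$$

In [3] these sets are denoted by $\Theta^{D_r}_{\vec\lambda}(W_1,\dots,W_n)$ and, for $r=1$, by $\Theta^{\mathrm{KL}}_{\vec\lambda}(W_1,\dots,W_n)$. Using $\mathrm{KL}(\mathbf v\|\mathbf w^{(i)})$ instead gives the social entropy operator of Wilmers [17].

By [3, Theorem 1.1], every limit of points of $\Theta_r$, as $r\searrow1$, belongs to $\Theta_1$. The proof uses compactness and gives no rate. In the numerical example of [3] the coordinates err by at most about $0.02(r-1)$, which suggests that an order moderately close to one can stand in for the limit. We show that this can fail drastically, even for linear knowledge.

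A *linear profile* consists of rational weights and nonempty sets

$$W_i=\Big\{\mathbf w\in\mathbb R^J;\ \sum_jw_j=1,\ \ \sum_{j=1}^JA_{\ell j}w_j\ge A_{\ell0}\text{ for }\ell\in I_i\Big\}$$

that are contained in $\mathbb D^J$. Here the $I_i$ are disjoint finite index sets and the $A_{\ell j}$ are integers. The *size* of the profile is $nJ$ plus the total number of binary digits of the nonzero $A_{\ell j}$, $0\le j\le J$, and of the numerators and denominators of the weights.

**Theorem 1.1.** For all integers $b,k\ge2$ there are a linear profile with two equally weighted experts, $J=b(8k+1)$ outcomes and size $O(b(k+\log b))$, and an event $B$, with the following properties.

1. $\Theta_r=\{\mathbf v^{[r]}\}$ is a singleton for every $1\le r\le2$.
2. $\mathbf v^{[1]}(B)>1-1/b$.
3. $\mathbf v^{[r]}(B)<2/b$ whenever $1+10^{-2^k}\le r\le2$.
4. All coordinates of all members of $W_1\cup W_2$ lie between $1/(2bJ)$ and $2b/J$.

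By Part 1 and Adamčík's theorem, $\mathbf v^{[r]}$ does converge to $\mathbf v^{[1]}$. The delay is therefore separate from the question, raised in [3], of whether every point of $\Theta_1$ is a limit. By Part 4, it is not caused by very small probabilities either. The next theorem shows that no essentially longer delay is possible.

**Theorem 1.2.** There is an absolute constant $c$ such that, for every linear profile of size $s$, every $1<r\le2$ and every $\mathbf v\in\Theta_r$,

$$\min_{\bar{\mathbf v}\in\Theta_1}\|\mathbf v-\bar{\mathbf v}\|_1\le2^{2^{cs}}(r-1).$$

To combine the two statements, fix $0<\varepsilon<1$. Let $t_\varepsilon(s)$ be the supremum of those $t\le1$ such that, for all linear profiles of size at most $s$ and all $1<r\le1+t$, each point of $\Theta_r$ is within total variation distance $\varepsilon$ of $\Theta_1$. Taking $b$ with $1-3/b>\varepsilon$ in Theorem 1.1, we obtain

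$$\log\log\frac1{t_\varepsilon(s)}\asymp s\qquad\text{as }s\to\infty.$$

The implied constants may depend on $\varepsilon$, and we do not determine their best values.

One may hope to reach $\Theta_1$ by another route. After all, a point of $\Theta_2$ can be found exactly in polynomial time by convex quadratic programming [12]. Our last theorem is an obstacle to every such route.

A *straight-line program* starts from $\gamma_0=1$ and obtains each of $\gamma_1,\dots,\gamma_L$ as the sum, difference or product of two earlier terms. PosSLP is the problem of deciding whether $\gamma_L>0$. It captures polynomial time in the constant-free model of unit-cost real arithmetic [4]. It lies in the counting hierarchy [4, 13] and is not known to lie in NP; see [9] for conditional evidence of its hardness.

**Theorem 1.3.** Fix $0<\varepsilon<1/2$. From a straight-line program one can construct in polynomial time a linear profile with two equally weighted experts, and an event $B$, such that $\Theta_1=\{\mathbf v\}$ is a singleton and

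$$\mathbf v(B)\ge1-\varepsilon\ \text{ if }\gamma_L>0,\qquad \mathbf v(B)\le\varepsilon\ \text{ otherwise}.$$

The same holds with the social entropy operator in place of $\Theta_1$.

We know of no earlier rate for the limit in [3], and of no earlier hardness result of this kind for these operators. There are, however, related phenomena elsewhere. The closest is due to Bürgisser, Doğan, Makam, Walter and Wigderson [8, Example 7.4], who give convex Kempf–Ness functions that come doubly exponentially close to their minimum at unit distance from the minimiser. Repeated squaring in a convex programme goes back to Khachiyan; see [15]. PosSLP-hardness is known for semidefinite feasibility [16] and for locating a Nash equilibrium approximately [10]. The idea of multiplying very small numbers by means of a Taylor expansion is used in [14].

In our setting the constraints are linear and the objective is prescribed. The experts' disagreement has to perform the squaring, and a second device has to turn the tiny result into a large change of probability. Examples and auxiliary results come first, followed by the three proofs.

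## 2. EXAMPLES

There is no comparable delay when a single set is represented by maximising entropy.

**Example 2.1.** Let $W\subseteq\mathbb D^J\cap[\delta,1]^J$ be nonempty, compact and convex. Its point $\mathbf w^{[r]}$ of maximal Rényi entropy minimises

$$f_r(\mathbf w)=\sum_j\int_1^{w_j}\frac{x^{r-1}-1}{r-1}\,\mathrm dx,$$

where for $r=1$ the integrand is $\log x$. The two integrands differ by at most $\frac12(r-1)\log^2\delta$. Optimality and Pinsker's inequality give

$$\tfrac12\|\mathbf w^{[r]}-\mathbf w^{[1]}\|_1^2\le f_1(\mathbf w^{[r]})-f_1(\mathbf w^{[1]})\le\tfrac12(r-1)\log^2\delta\;\|\mathbf w^{[r]}-\mathbf w^{[1]}\|_1.$$

Hence $\|\mathbf w^{[r]}-\mathbf w^{[1]}\|_1\le(r-1)\log^2\delta$.

With two experts, fewer than a hundred outcomes suffice for very different behaviour.

**Example 2.2.** Consider vectors $\mathbf u=(u_0,\dots,u_6)$ with $u_0=\frac1{30}$ and $|u_h|\le\frac1{30}$. Let $\xi(\mathbf u)\in\mathbb R^{24}$ consist of the quadruples

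$$(2u_{h-1}+u_h,\ -u_h,\ -u_h,\ -2u_{h-1}+u_h),\qquad1\le h\le6,$$

and let $\mathbf 1$ be the vector of 24 ones. Divide 98 outcomes into blocks $B_1,B_2$ of 49 each.

The first expert says that the conditional distribution on each block has the form $\frac1{49}(1,\mathbf 1+\xi(\mathbf u),\mathbf 1)$. The second says that it has the form $\frac1{49}(1,\mathbf 1,\mathbf 1+\xi(\mathbf u))$. The vector $\mathbf u$ may depend on the expert and the block. Both experts require $u_6=0$ on $B_2$, and both give each block probability at least $0.01$.

All admissible probabilities exceed $10^{-4}$. Nevertheless, as we verify in Section 4,

$$\big|\mathbf v^{[r]}(B_1)-\tfrac12\big|\le10^{-26}\quad\text{for }1+10^{-100}\le r\le2,\qquad\text{while}\quad\mathbf v^{[1]}(B_1)=0.99.$$

## 3. AUXILIARY RESULTS

From now on the constants in $O(\cdot)$ are absolute. Write $P=W_1\times\dots\times W_n$. An element $\mathbf w=(w_{ij})$ of $P$ has the *mean* $\mathbf v$ given by $v_j=\sum_i\lambda_iw_{ij}$. Put $\phi_r(x)=x^r/(r(r-1))$ for $r>1$ and $\phi_1(x)=x\log x$, so that $\phi_r''(x)=x^{r-2}$. Define

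$$F_r(\mathbf w)=\sum_j\Big[\sum_i\lambda_i\phi_r(w_{ij})-\phi_r(v_j)\Big].$$

First we recall two known facts; see [1, Lemma 2] and [7].

**Lemma 3.1.** For $1\le r\le2$, the set $\Theta_r$ consists of the means of the minimisers of $F_r$ on $P$. Each bracket in $F_r$ is convex on the positive orthant.

Proof. The first claim follows from

$$\sum_i\lambda_iD_r(\mathbf w^{(i)}\|\mathbf v')=\sum_i\lambda_iD_r(\mathbf w^{(i)}\|\mathbf v)+D_r(\mathbf v\|\mathbf v'),$$

because the sum on the right is a fixed positive multiple of $F_r(\mathbf w)$. For the second, the Cauchy–Schwarz inequality and the concavity of $x^{2-r}$ give $(\sum_i\lambda_ih_i)^2\le v_j^{2-r}\sum_i\lambda_iw_{ij}^{r-2}h_i^2$ for all real $h_i$. This says that the Hessian is positive semidefinite. □

For two equally weighted experts, $2F_r(\mathbf p,\mathbf q)=\sum_jg_r(p_j,q_j)$, where

$$g_r(x,y)=\phi_r(x)+\phi_r(y)-2\phi_r\big(\tfrac{x+y}2\big).$$

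For the social entropy operator we shall use $g_H(x,y)=(\sqrt x-\sqrt y)^2$. A *cost* is either $g_H$ or one of the $g_r$, $1\le r\le2$. Every cost is symmetric, convex, zero on the diagonal and positive elsewhere. It is also homogeneous, of degree $r$ for $g_r$ and of degree one for $g_H$.

Given a cost $g$, put $\psi(\xi)=g(1+\xi,1)$ and

$$T(x,y,z)=\psi(x+y+z)+\psi(x-y-z)+\psi(-x+y-z)+\psi(-x-y+z).\tag{1}$$

The function $T$ is symmetric in its three arguments. It will act as a multiplication gate.

**Lemma 3.2.** On $[-\frac1{10},\frac1{10}]$ we have $\frac38\le\psi''\le\frac34$. If $|x|,|y|,|z|\le\rho\le\frac1{30}$, then

$$\partial_zT(x,y,z)=\alpha z-\beta xy$$

for some $\alpha\in[\frac32,3]$ and $\beta\in[0,\frac92]$ depending on $x,y,z$. For a cost of degree one, moreover, $\beta>0$, $\alpha=2+O(\rho)$ and $\beta=3+O(\rho)$.

Proof. For $g_r$,

$$\psi''=(1+\xi)^{r-2}-\tfrac12(1+\tfrac\xi2)^{r-2},\qquad-\psi'''=(2-r)\big[(1+\xi)^{r-3}-\tfrac14(1+\tfrac\xi2)^{r-3}\big].$$

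Bounding the terms separately for $|\xi|\le\frac1{10}$ puts $\psi''$ in $[0.38,0.64]$ and the square bracket in $[0.54,1.01]$. For $g_H$ we have $\psi''=\frac12(1+\xi)^{-3/2}$ and $-\psi'''=\frac34(1+\xi)^{-5/2}$, which lie in the same two intervals.

By the mean value theorem, $\partial_zT(x,y,z)-\partial_zT(x,y,0)=\alpha z$, where $\alpha$ is a sum of four values of $\psi''$ on $[-3\rho,3\rho]$. Also

$$\partial_zT(x,y,0)=\int_{-x}^x\int_{-y}^y\psi'''(\sigma+\tau)\,\mathrm d\tau\,\mathrm d\sigma=4xy\,\psi'''(\xi)$$

for some $|\xi|\le2\rho$. Take $\beta=-4\psi'''(\xi)$. Both costs of degree one are smooth, with $\psi''(0)=\frac12$ and $\psi'''(0)=-\frac34$, which gives the last two estimates. □

Second, we connect such gates. A *network* has finitely many real variables, divided into levels $0,1,2,\dots$, with a single variable $u_0$ on level 0. It also has a finite list of *cells* of two kinds:

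- an *active* cell $(\pm x,y,z)$, where $z$ has level $h\ge1$ and the variables $x,y$, possibly equal, have level $h-1$;
- an *idle* cell $(0,0,z)$, where $z$ has positive level.

In both cases we say that the cell *ends* in $z$. Every variable is required to occur in some cell. The network *begins with a chain of length $k$* if levels $0,\dots,k$ consist of single variables $u_0,\dots,u_k$, and $(u_{h-1},u_{h-1},u_h)$ is the unique active cell ending in $u_h$ for $1\le h\le k$.

Put $\theta=\frac1{30}$. Let $U$ be the set of assignments $\mathbf u$ in which $u_0=\theta$ and all variables lie in $[-\theta,\theta]$. Let $G(\mathbf u)$ be the sum of $T$ over all cells. Listing the four arguments in (1) for each cell, we can write

$$G(\mathbf u)=\sum_{j=1}^N\psi(\xi_j(\mathbf u)),$$

where $N$ is four times the number of cells. The map $\xi$ is linear and injective, $\sum_j\xi_j=0$, and $|\xi_j|\le\frac1{10}$ on $U$. So $G$ is strictly convex on $U$.

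Since $\psi(0)=\psi'(0)=0$, we have $\psi(\xi)\ge\frac3{16}\xi^2$. The squares of the four arguments in (1) sum to $4(x^2+y^2+z^2)$. A cell containing $u_0$ contains it twice, and therefore

$$G\ge\tfrac32\theta^2\quad\text{on }U.\tag{2}$$

**Lemma 3.3.** Let $\mathbf u$ minimise $G$ on $U$, and let $\mu_h$ be the largest absolute value of a variable of level $h$.

1. For $h\ge1$ we have $\mu_h\le3\mu_{h-1}^2$, and hence $\mu_h\le\frac13\,10^{-2^h}$.
2. The derivative of $G$ in each variable of positive level vanishes at $\mathbf u$.
3. If the cost has degree one and the network begins with a chain of length $k$, then $u_k\ne0$.

Proof. Let $z$ have level $h\ge1$. By Lemma 3.2 and the symmetry of $T$,

$$\frac{\partial G}{\partial z}=\sum_o(\alpha_oz-\beta_o\pi_o),\tag{3}$$

where $o$ runs over the occurrences of $z$ in cells, and $\pi_o$ is, up to sign, the product of the other two entries of the cell. Thus $|\pi_o|\le\max(\mu_{h-1}^2,\mu_h\mu_{h+1})$, where $\mu_{h+1}=0$ if $h$ is the last level.

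Suppose $|z|=\mu_h>0$. Moving $z$ towards zero keeps us in $U$, so $z\,\partial G/\partial z\le0$. As $\beta_o\le3\alpha_o$, formula (3) gives

$$\mu_h\le3\max(\mu_{h-1}^2,\mu_h\mu_{h+1}).$$

But $3\mu_{h+1}\le\frac1{10}$, so $\mu_h\le3\mu_{h-1}^2$. Together with $3\mu_0=\frac1{10}$, this proves Part 1. In particular $\mu_h<\theta$ for $h\ge1$, which proves Part 2.

For Part 3, suppose that $u_{h-1}\ne0$ and $u_h=0$ for some $1\le h\le k$. A cell that has $u_h$ among its first two entries has it in both. Hence (3) reduces to $-\beta u_{h-1}^2\ne0$, contrary to Part 2. Since $u_0\neq0$, the claim follows by induction. □

Third, we let several versions of a network compete for probability.

**Lemma 3.4.** Let each of $U_1,\dots,U_b$ be either $U$ or the part of $U$ cut out by one condition $z=0$, $z\ge0$ or $z\le0$ on a variable of positive level. Let $\eta<1/b$ be the reciprocal of a positive integer. There is an explicit linear profile $W_1,W_2$, with equal weights and size $O(b(N+\log\eta^{-1}))$, whose outcomes form blocks $B_1,\dots,B_b$ of $2N+1$ each, with the following property.

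Take any cost $g$, of degree $r$, and put $M_\nu=\min_{U_\nu}G$. Suppose that

$$\sum_{\nu=1}^bM_\nu m_\nu^r,\qquad\text{subject to }m_\nu\ge\eta,\quad\sum_\nu m_\nu=1,\tag{4}$$

has a unique minimiser $(m_\nu)$. Then $\sum_jg(p_j,q_j)$ has a unique minimiser $(\mathbf p,\mathbf q)$ on $W_1\times W_2$. It satisfies $\mathbf p(B_\nu)=\mathbf q(B_\nu)=m_\nu$ for all $\nu$, and $\frac9{10}\le q_j/p_j\le\frac{10}9$ for all $j$.

Proof. Let $W_1$ and $W_2$ consist of the probability functions that give every block probability at least $\eta$ and whose restrictions to each $B_\nu$ have the respective forms

$$\kappa\,(1,\ \mathbf 1+\xi(\mathbf u),\ \mathbf 1)\qquad\text{and}\qquad\kappa'\,(1,\ \mathbf 1,\ \mathbf 1+\xi(\mathbf u')).\tag{5}$$

Here $\mathbf 1\in\mathbb R^N$, and $\kappa,\kappa'>0$ and $\mathbf u,\mathbf u'\in U_\nu$ depend on the block. The two probabilities of the block are $(2N+1)\kappa$ and $(2N+1)\kappa'$.

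We check that $W_1$ has a short linear description; the case of $W_2$ is the same. The number $\kappa$ is itself a coordinate, and the last $N$ coordinates of the block must equal it. Four coordinates $p_1,\dots,p_4$ represent a cell with entries $(x,y,z)$ exactly when they sum to $4\kappa$ and

$$4\kappa x=p_1+p_2-p_3-p_4,\quad4\kappa y=p_1-p_2+p_3-p_4,\quad4\kappa z=p_1-p_2-p_3+p_4.$$

It remains to say that successive occurrences of a variable agree, up to the prescribed sign, that the first two entries of idle cells vanish, and that $\mathbf u\in U_\nu$. After multiplication by $\kappa$ these become $O(N)$ linear constraints, each with boundedly many bounded integer coefficients. The constraint $\eta^{-1}(2N+1)\kappa\ge1$ completes the description of the block.

Now put $\bar\kappa=(\kappa+\kappa')/2$ and $\bar{\mathbf u}=(\kappa\mathbf u+\kappa'\mathbf u')/(\kappa+\kappa')\in U_\nu$. By the symmetry, convexity and homogeneity of $g$, the block contributes

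$$\begin{aligned}&g(\kappa,\kappa')+\sum_{j=1}^N\Big[g\big(\kappa(1+\xi_j(\mathbf u)),\kappa'\big)+g\big(\kappa'(1+\xi_j(\mathbf u')),\kappa\big)\Big]\\&\qquad\ge g(\kappa,\kappa')+2\bar\kappa^rG(\bar{\mathbf u})\ \ge\ 2\bar\kappa^rM_\nu.\end{aligned}$$

Equality throughout forces $\kappa=\kappa'$, and in that case the contribution is $\kappa^r(G(\mathbf u)+G(\mathbf u'))$. So equality holds precisely when $\kappa=\kappa'$ and both $\mathbf u$ and $\mathbf u'$ are the unique minimiser of $G$ on $U_\nu$.

The numbers $m_\nu=(2N+1)\bar\kappa$ range over exactly the feasible set of (4). The sum of the lower bounds is a fixed positive multiple of the objective in (4), and for each feasible $(m_\nu)$ exactly one pair attains it. This proves uniqueness and identifies the block probabilities. The bounds on $q_j/p_j$ follow from (5) with $\kappa=\kappa'$. □

Finally, for the upper bound we need a special case of a theorem of Basu and Roy [5, Theorem 4 and Remark 1].

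**Lemma 3.5.** Consider a finite system of polynomial equations and weak inequalities of degree at most two in $k$ real unknowns, with integer coefficients of at most $\tau$ binary digits. If it has a solution, then it has one of norm at most $2^{\tau2^{O(k)}}$.

## 4. PROOF OF THEOREM 1.1

Take the network with variables $u_0,\dots,u_k$ and cells $(u_{h-1},u_{h-1},u_h)$, $1\le h\le k$, so that $N=4k$. Apply Lemma 3.4 with

$$U_1=U,\qquad U_2=\dots=U_b=\{\mathbf u\in U;\ u_k=0\},\qquad\eta=b^{-2},$$

and let $B=B_1$. The number of outcomes and the size are as claimed. In (5) we have $1/(bJ)\le\kappa,\kappa'\le b/J$, which gives Part 4.

Fix $r$, use the cost $g_r$, and write $M=M_1$ and $M'=M_2=\dots=M_b$. Let $\mathbf u$ minimise $G$ on $U$. The derivative of $G$ in $u_k$ vanishes there. Since $u_k$ occurs only once, the second derivative in $u_k$ is at most 3 throughout $U$. Replacing $u_k$ by zero therefore increases $G$ by at most $\frac32u_k^2$. By (2) and Lemma 3.3,

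$$1\le\frac{M'}M\le1+\frac{u_k^2}{\theta^2}\le1+10^{\,2-2^{k+1}}\qquad\text{for all }1\le r\le2.\tag{6}$$

Suppose first that $r=1$. Then $u_k\ne0$ by Lemma 3.3, so $M<M'$ by strict convexity. The linear problem (4) has the unique solution

$$m_2=\dots=m_b=b^{-2},\qquad m_1=1-\frac{b-1}{b^2}>1-\frac1b.$$

For $r>1$ the objective in (4) is strictly convex, so its minimiser is again unique. Lemmas 3.1 and 3.4 now give Parts 1 and 2.

For $r>1$, if we relax $m_\nu\ge\eta$ to $m_\nu\ge0$, the minimiser of (4) is

$$m_1=\frac\omega{\omega+b-1},\qquad m_2=\dots=m_b=\frac1{\omega+b-1},\qquad\omega=\Big(\frac{M'}M\Big)^{1/(r-1)}.\tag{7}$$

When $r-1\ge10^{-2^k}$, estimate (6) gives $0\le\log\omega\le10^{2-2^k}\le10^{-2}$, so $1\le\omega\le2$. All the numbers $m_\nu$ in (7) are then at least $1/(b+1)\ge\eta$, so they solve (4) itself. Consequently $\mathbf v^{[r]}(B)=m_1\le2/(b+1)$, which proves Part 3. □

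Example 2.2 is the same construction with $b=2$, $k=6$ and $\eta=0.01$. For $r=1$ we get $m_1=0.99$. For $r-1\ge10^{-100}$, estimate (6) gives $0\le\log\omega\le10^{-26}$, and then $0\le m_1-\frac12\le\frac14\log\omega$ by (7).

## 5. PROOF OF THEOREM 1.2

We show that $F_1$ grows quadratically away from its set $S$ of minimisers, with a controlled constant. The letter $K$ denotes a number $2^{2^{O(s)}}$ that may change from line to line. Discard inequalities whose left side is identically zero, so that at most $s$ remain. For $\ell\in I_i$ define the slack

$$e_\ell(\mathbf w)=\sum_{j=1}^JA_{\ell j}w_{ij}-A_{\ell0}.$$

*The optimality conditions.* We have $\partial F_1/\partial w_{ij}=\lambda_i\log(w_{ij}/v_j)$. Since the constraints are linear, a minimiser has Karush–Kuhn–Tucker multipliers. Fix a minimiser and its multipliers, and let $I^*$ be the set of inequalities whose multiplier is positive. Divide the multipliers of expert $i$ by $\lambda_i$ and exponentiate. We see that the following system in the unknowns $\mathbf w^*,a_{ij},\zeta_i,z_\ell,z'_\ell$ is solvable, where $\mathbf v^*$ stands for the mean of $\mathbf w^*$:

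$$\begin{gathered}\mathbf w^*\in P,\qquad w^*_{ij}=a_{ij}v^*_j,\qquad a_{ij}=\zeta_i\prod_{\ell\in I_i\cap I^*}z_\ell^{A_{\ell j}},\\e_\ell(\mathbf w^*)=0,\qquad z_\ell\ge1,\qquad z'_\ell(z_\ell-1)=1\qquad(\ell\in I^*).\end{gathered}\tag{8}$$

Take any solution of (8) and any $\mathbf w\in P$, with mean $\mathbf v$. The numbers $a_{ij}$ and $\zeta_i$ are positive, and

$$\sum_jw_{ij}\log a_{ij}=\log\zeta_i+\sum_{\ell\in I_i\cap I^*}\big(A_{\ell0}+e_\ell(\mathbf w)\big)\log z_\ell.$$

As $F_1(\mathbf w)=\sum_{i,j}\lambda_iw_{ij}\log(w_{ij}/v_j)$, it follows that

$$F_1(\mathbf w)-F_1(\mathbf w^*)=\sum_i\lambda_i\sum_{\ell\in I_i\cap I^*}e_\ell(\mathbf w)\log z_\ell+\sum_{i,j}\lambda_iw_{ij}\log\frac{w_{ij}}{a_{ij}v_j}.\tag{9}$$

Since $\sum_i\lambda_ia_{ij}=1$, the last sum is the Kullback–Leibler divergence between the probability functions $(\lambda_iw_{ij})$ and $(\lambda_ia_{ij}v_j)$ on pairs $(i,j)$. Both terms on the right of (9) are therefore nonnegative, and as $z_\ell>1$,

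$$S=\{\mathbf w\in P;\ e_\ell(\mathbf w)=0\text{ for }\ell\in I^*,\ \ w_{ij}=a_{ij}v_j\text{ for all }i,j\}.\tag{10}$$

In particular, *all solutions of (8) have the same $(a_{ij})$*, because these numbers can be read off any one point of $S$.

*A lower bound for the multipliers.* In (8), clear the denominators of the weights, move negative powers to the other side, and compute the monomials by repeated squaring and multiplication. The number of new unknowns needed for an exponent is proportional to its number of binary digits. Thus (8) becomes a quadratic system in $O(s)$ unknowns, with integer coefficients of $O(s)$ digits.

By Lemma 3.5, some solution has all $z'_\ell\le K$, and hence all $\log z_\ell\ge1/K$. Put

$$R(\mathbf w)=\sum_{\ell\in I^*}e_\ell(\mathbf w)+\sum_{i,j}|w_{ij}-a_{ij}v_j|.$$

We have $\lambda_i\ge2^{-s}$, and $0\le\sum_\ell e_\ell(\mathbf w)\le2^s$ on $P$. Using this solution in (9), and applying Pinsker's inequality to the last sum, we obtain

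$$R(\mathbf w)^2\le K\big(F_1(\mathbf w)-\min_PF_1\big)\qquad(\mathbf w\in P).\tag{11}$$

*The distance to $S$.* We follow Hoffman's error bound [11] and keep track of its constant. Write (10) as $C\mathbf w\ge\mathbf d$, with each equation replaced by two inequalities. The entries of $C$ are affine functions of the $a_{ij}$, with rational coefficients having a common denominator of $O(s)$ digits. A point $\mathbf w\in P$ violates each of these inequalities by at most $R(\mathbf w)$.

Let $\bar{\mathbf w}$ be the Euclidean projection of $\mathbf w\in P\setminus S$ onto $S$. By the optimality conditions and Carathéodory's theorem for cones, $\bar{\mathbf w}-\mathbf w=C_0^{\mathsf T}\mathbf y$ with $\mathbf y\ge0$. Here $C_0$ consists of linearly independent rows of $C$ whose inequalities are tight at $\bar{\mathbf w}$. If $\mathbf d_0$ is the corresponding part of $\mathbf d$, then

$$\|\bar{\mathbf w}-\mathbf w\|_2^2=\mathbf y^{\mathsf T}(\mathbf d_0-C_0\mathbf w)\le\|\mathbf y\|_1R(\mathbf w).\tag{12}$$

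The vector $\mathbf y$ is obtained from some coordinates of $\bar{\mathbf w}-\mathbf w$ by applying $Q^{-1}$, for a nonsingular square submatrix $Q$ of $C_0^{\mathsf T}$. A column of $Q^{-1}$ is the solution $\mathbf x$ of $Q\mathbf x=\mathbf e$, where $\mathbf e$ is a standard basis vector.

Append these equations to the quadratic form of (8), treating the $a_{ij}$ in $Q$ as unknowns. The system is still quadratic, with $O(s)$ unknowns and coefficients of $O(s)$ digits. All its solutions have the same $(a_{ij})$, and hence the same $\mathbf x$. Lemma 3.5 therefore gives $\|\mathbf x\|_2\le K$.

Consequently $\|\mathbf y\|_1\le K\|\bar{\mathbf w}-\mathbf w\|_2$, and (12) yields $\|\mathbf w-\bar{\mathbf w}\|_1\le KR(\mathbf w)$. With (11), this shows that

$$\|\mathbf w-\bar{\mathbf w}\|_1^2\le K\big(F_1(\mathbf w)-F_1(\bar{\mathbf w})\big).\tag{13}$$

The same inequality is trivial for $\mathbf w\in S$, where $\bar{\mathbf w}=\mathbf w$.

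*Changing the order.* The last step is a standard perturbation argument; compare [6, Chapter 4]. Let $\delta>0$ be the smallest coordinate of a point of $P$. It is attained at a vertex of some $W_i$, so Cramer's rule gives $\delta\ge1/(J!\,2^{sJ})$. We have

$$\frac{\partial F_r}{\partial w_{ij}}=\lambda_i\int_{v_j}^{w_{ij}}x^{r-2}\,\mathrm dx,\qquad0\le x^{-1}-x^{r-2}\le(r-1)\frac{\log(1/x)}x\quad(0<x\le1).$$

Hence every partial derivative of $F_1-F_r$ on $P$ has absolute value at most $\frac12(r-1)\log^2\delta\le K(r-1)$. If $\mathbf w$ minimises $F_r$, then

$$F_1(\mathbf w)-F_1(\bar{\mathbf w})\le(F_1-F_r)(\mathbf w)-(F_1-F_r)(\bar{\mathbf w})\le K(r-1)\|\mathbf w-\bar{\mathbf w}\|_1.$$

By (13), $\|\mathbf w-\bar{\mathbf w}\|_1\le K(r-1)$. Passing to means does not increase this distance, so Lemma 3.1 completes the proof. □

## 6. PROOF OF THEOREM 1.3

Appending two instructions replaces the output $\gamma$ of a program by $2\gamma-1$, without changing whether it is positive. We may therefore assume that $L\ge2$ and $\gamma_L\ne0$.

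*The network.* Begin with a chain of length $k=2L+k_0$, where $k_0$ is an absolute constant chosen below, and write $z_{0,0}=u_k$. For $1\le h\le L$, level $k+h$ has variables $z_{h,0},\dots,z_{h,h}$. The active cells ending in them are:

- $(z_{h-1,i},z_{h-1,0},z_{h,i})$ for each $i<h$;
- $(z_{h-1,e},z_{h-1,f},z_{h,h})$, if the $h$th instruction is $\gamma_h=\gamma_e\gamma_f$;
- $(z_{h-1,e},z_{h-1,0},z_{h,h})$ and $(\pm z_{h-1,f},z_{h-1,0},z_{h,h})$, if it is $\gamma_h=\gamma_e\pm\gamma_f$.

Since $\gamma_0=1$, in every case

$$\gamma_i=\sum\pm\gamma_e\gamma_f,\tag{14}$$

where the sum is over the one or two active cells $(\pm z_{h-1,e},z_{h-1,f},z_{h,i})$ ending in $z_{h,i}$.

Each $z_{h,i}$ with $h\ge1$ has at most $d=L+6$ occurrences. Add idle cells until each has exactly $d$. The network has polynomial size and can be built in polynomial time.

*The minimiser executes the program.* Use either cost of degree one, and give the variables the values that minimise $G$ on $U$. By Lemma 3.3, $0<\mu_k\le10^{-2^k}$. Define

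$$\sigma_0=u_k,\qquad\sigma_h=\frac3{2d}\sigma_{h-1}^2,\qquad y_{h,i}=\frac{z_{h,i}}{\sigma_h},\qquad\Gamma=(2d)^{2^L}.$$

For $Y_h=\max_i|y_{h,i}|$ we have $Y_0=1$, and Lemma 3.3 gives $Y_h\le2dY_{h-1}^2$. Hence $Y_h\le\Gamma$. Also $|\gamma_i|\le2^{2^i}\le\Gamma$, by induction.

Fix $h\ge1$. The derivative (3) in $z_{h,i}$ vanishes. All entries of the cells involved have absolute value at most $\mu_k$, so Lemma 3.2 applies with $\rho=\mu_k$. An occurrence of $z_{h,i}$ among the first two entries of a cell has $|\pi_o|\le\mu_{k+h}\mu_{k+h+1}\le\Gamma\sigma_h\mu_k$. Therefore

$$2d\,(1+O(\mu_k))\,z_{h,i}=\sum\pm(3+O(\mu_k))\,z_{h-1,e}z_{h-1,f}+O(d\,\Gamma\sigma_h\mu_k),$$

with the same range of summation as in (14). Dividing by $2d\sigma_h=3\sigma_{h-1}^2$ gives

$$\Big|y_{h,i}-\sum\pm y_{h-1,e}y_{h-1,f}\Big|\le c_1\Gamma^2\mu_k$$

for an absolute constant $c_1$.

Put $\Delta_h=\max_i|y_{h,i}-\gamma_i|$. Then $\Delta_0=0$, and comparison with (14) gives $\Delta_h\le4\Gamma\Delta_{h-1}+c_1\Gamma^2\mu_k$. Thus

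$$\Delta_L\le c_1(4\Gamma)^{L+2}\,10^{-2^k}.$$

The logarithm of $c_1(4\Gamma)^{L+2}$ is $O(L2^L\log L)$, which is $O(4^L)$, whereas $2^k=2^{k_0}4^L$. So a sufficiently large absolute $k_0$ ensures $\Delta_L<1$. As $\sigma_L>0$ and $\gamma_L$ is a nonzero integer, $z_{L,L}$ is nonzero and has the sign of $\gamma_L$.

*Reading the sign.* Fix a reciprocal $\eta\le\varepsilon/2$ of a positive integer. Apply Lemma 3.4 with $b=2$ and

$$U_1=\{\mathbf u\in U;\ z_{L,L}\ge0\},\qquad U_2=\{\mathbf u\in U;\ z_{L,L}\le0\},$$

and let $B=B_1$. The unique minimiser of $G$ on $U$ lies in exactly one of these sets. Hence $M_1<M_2$ if $\gamma_L>0$, and $M_2<M_1$ if $\gamma_L<0$.

For a cost of degree one, (4) is linear, and its unique solution gives $1-\eta$ to the cheaper block. So the optimal pair $(\mathbf p,\mathbf q)$ is unique, and both its members give the dearer block probability $\eta$. With the cost $g_1$, Lemma 3.1 now proves the claim for $\Theta_1$.

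For the social entropy operator, put $Z=\sum_j\sqrt{p_jq_j}=1-\frac12\sum_jg_H(p_j,q_j)$. Then

$$\tfrac12\mathrm{KL}(\mathbf v\|\mathbf p)+\tfrac12\mathrm{KL}(\mathbf v\|\mathbf q)=\mathrm{KL}\big(\mathbf v\,\big\|\,(\sqrt{p_jq_j}/Z)_j\big)-\log Z.$$

The merged set is therefore the single point $v_j=\sqrt{p_jq_j}/Z$, where $(\mathbf p,\mathbf q)$ is the optimal pair for the cost $g_H$. The bounds $\frac9{10}\le q_j/p_j\le\frac{10}9$ give $Z\ge\sqrt{9/10}$ and $v_j\le\frac{10}9p_j$. The dearer block thus receives probability at most $\frac{10}9\eta\le\varepsilon$. □
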